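# The Standard Relaxation of the Quadratic Linear Ordering Problem Has Chvátal Rank $n^{13/2}$ up to a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many rounds of Chvátal–Gomory cuts lead from the standard relaxation of the quadratic linear ordering problem on $n$ elements to the convex hull of its solutions. When all product variables are present and treated as integer, this number is $\Omega(n^{13/2})$ and $O(n^{13/2}\log n)$. It is thus superlinear in the number of variables, which is $\Theta(n^4)$. For some constant $\gamma>0$, the lower bound persists after adding the usual semidefinite constraint and all valid inequalities with integer coefficients of absolute value at most $2^{\gamma n^4}$. It is attained by a facet whose integer coefficients require $\Omega(n^4)$ bits.

## 1 Introduction

In the quadratic linear ordering problem (QLOP), the elements of $[n]=\{1,\dots,n\}$ are to be arranged in a line. Profits are earned for placing one element before another, and for making two such decisions together. One thus seeks a permutation $\pi$ maximizing

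$$\sum_{\pi(i)<\pi(j)} c_{ij}+\sum_{\pi(i)<\pi(j),\ \pi(k)<\pi(\ell)} q_{ijk\ell}.$$

Crossing minimization, single-row facility layout and cutwidth have all been approached through this model [3, 7, 8].

Buchheim, Wiegele and Zheng [3] gave an integer linear program for the QLOP and determined the affine hull of the associated polytope $P^n_{\mathrm{QLO}}$. DeVries [5] described the polytope completely for $n\le4$. Mallach [11] identified the odd-cycle inequalities that induce facets, gave a formulation with betweenness variables, and advocated further structural analysis. Odd-cycle inequalities arise from the standard linearization by one round of Chvátal–Gomory cuts [2]. This raises the question of how many further rounds are needed.

In this paper, we answer the question up to a logarithmic factor. With all product variables present and treated as integer, the Chvátal rank of the relaxation is $\Omega(n^{13/2})$ and $O(n^{13/2}\log n)$. Both bounds remain true if one starts with the inequalities from [5, 11] and the semidefinite constraint. One may even add a complete description of the polytope on every subset of up to $\gamma' n/(\log n)^{1/4}$ elements, for a constant $\gamma'>0$. The exponent has two sources: some facet has coefficients with $\Omega(n^4)$ bits, and gaining one bit of accuracy takes $\Omega(n^{5/2})$ rounds.

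Sect. 2 fixes notation and reviews earlier work. In Sect. 3, we obtain products of four binary variables on a face of the polytope. Sect. 4 uses them to construct a boundary point at which many integral inequalities have large slack. The rank bounds follow in Sect. 5, and Sect. 6 concludes. Two probabilistic estimates are proved in the appendix.

## 2 Preparations and Review of Results

Let $I_2=\{(i,j):1\le i<j\le n\}$. Let $I$ consist of the tuples $(i,j,k,\ell)$ with $(i,j),(k,\ell)\in I_2$ and $(i,j)$ lexicographically smaller than $(k,\ell)$. As in [11], $I_4\subseteq I$ collects the tuples with four distinct entries. Put $N=|I_2|+|I|=\Theta(n^4)$.

A permutation gives a point $(x,y)\in\{0,1\}^N$, where $x_{ij}=1$ if and only if $i$ precedes $j$, and $y_{ijk\ell}=x_{ij}x_{k\ell}$. The convex hull of these points is $P=P^n_{\mathrm{QLO}}$. The *standard relaxation* $R_0\subseteq[0,1]^N$ is defined by

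$$y_{ijik}+y_{ikjk}-y_{ijjk}=x_{ik}\qquad\text{for all } i<j<k, \tag{1}$$

$$\max\{0,\,x_{ij}+x_{k\ell}-1\}\le y_{ijk\ell}\le\min\{x_{ij},x_{k\ell}\}\qquad\text{for all }(i,j,k,\ell)\in I. \tag{2}$$

By [3], the points of $R_0$ with binary $x$ are the vertices of $P$, and (1) describes the affine hull of $P$.

The *semidefinite constraint* used in [3, 7, 8] is $M(x,y)\succeq0$. Here $M(x,y)$ arises from $\binom1x\binom1x^{\mathsf T}$ by replacing each square $x_{ij}^2$ with $x_{ij}$ and each other product of two variables with its $y$-variable.

We write inequalities as $F\ge0$ with $F:\mathbb R^N\to\mathbb R$ affine. We call $F$ *valid* if it is nonnegative on $P$, and *integral* if its coefficients and its constant term are integers. The *Chvátal closure* of a compact convex set $R$ is

$$R'=\{w\in R:\ F(w)\ge0\text{ for every integral }F\text{ with }F>-1\text{ on }R\}.$$

Let $R^{(t)}$ be the $t$-th iterate. For $P\subseteq R\subseteq R_0$, the *Chvátal rank* of $R$ is the least $t$ with $R^{(t)}=P$. The betweenness variables of [11] are integral affine functions of $(x,y)$, so admitting them as further integer variables yields no new cuts.

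We use two classical facts.

- **(F1)** The closure of a rational polytope $R$ is a rational polytope, and $Q'=Q\cap R'$ for each face $Q$ of $R$ [13, Sect. 23.1].
- **(F2)** Every 0/1 polytope in $\mathbb R^N$ is described by integral inequalities whose variable coefficients have absolute value at most $N^N$. This follows from Cramer's rule; see [6].

Chvátal, Cook and Hartmann [4] proved rank lower bounds for many classical relaxations, including those of the maximum cut and acyclic subdigraph problems. These bounds are at most linear in the number of variables. Eisenbrand and Schulz [6] showed that every polytope in $[0,1]^N$ has rank $O(N^2\log N)$, which gives $O(n^8\log n)$ for $R_0$. Rothvoß and Sanità [12] constructed polytopes of rank $\Omega(N^2)$ by adding a fractional vertex to the integer hull of a knapsack problem. We are not aware of a published superlinear bound for the standard relaxation of a classical combinatorial problem.

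Our lower bound follows the strategy of [12], which tracks a point approaching the integer hull and shows that no cut can move it far. The new part is the construction of a suitable point for the given polytope $P$. Our upper bound combines the halving method of [6] with a discrepancy estimate for orderings.

## 3 Products of Four Variables on a Face of the Polytope

Ordering variables can represent products of binary variables, as Maksimenko [10] showed for the linear ordering polytope. We use a representation of this kind in which the $I_4$-variables become products of four.

Let $S_1,\{\mu\},S_2,S_3,\{\nu\},S_4$ be consecutive intervals at the beginning of $[n]$, and put $S=S_1\cup\dots\cup S_4$. We call $\mu$ the *marker* of $S_1,S_2$ and $\nu$ the marker of $S_3,S_4$. For $z\in\{0,1\}^S$, write $S_g^a=\{v\in S_g:z_v=a\}$. Let $w(z)$ be the vertex of $P$ given by the order

$$S_1^0,\ S_2^1,\ \mu,\ S_1^1,\ S_2^0,\ \ S_3^0,\ S_4^1,\ \nu,\ S_3^1,\ S_4^0 .$$

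A block is sorted decreasingly if it is to the left of its marker, and increasingly otherwise. Any remaining elements follow in their natural order.

If $v<v'$ lie in the same set $S_g$, then $v$ precedes $v'$ exactly when $v'$ is to the right of the marker. Consequently, at $w(z)$,

$$x_{vv'}=1-z_vz_{v'}\quad\text{for }(v,v')\in(S_1\times S_2)\cup(S_3\times S_4), \tag{3}$$

and every other $x$-coordinate is an affine function of $z$.

**Lemma 1.** *Let $f(z)$ be the sum of a polynomial of degree at most two and a linear combination of monomials $z_{v_1}z_{v_2}z_{v_3}z_{v_4}$ with $v_g\in S_g$. Suppose that $f\ge0$ on $\{0,1\}^S$. Then there is a valid $F$ with $F(w(z))=f(z)$ for all $z$. The coefficient of each such monomial in $f$ is the coefficient of $y_{v_1v_2v_3v_4}$ in $F$.*

*Proof.* At an arbitrary vertex of $P$, define $z_v$ as one minus the $x$-variable of $v$ and its marker. At $w(z)$, this recovers $z$. Products of two $z$-variables are affine in $(x,y)$ and use only variables having a marker among their indices.

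For the pairs in (3), transitivity gives $1-x_{vv'}-z_vz_{v'}\ge0$. (The left-hand side is a sum of two betweenness variables.) The sum $D$ of these expressions is valid and integral, and it vanishes at all points $w(z)$.

Replace each quartic monomial of $f$ by $(1-x_{v_1v_2})(1-x_{v_3v_4})$ and linearize. The resulting affine function agrees with $f(z)$ at every vertex where $D=0$. Adding a sufficiently large multiple of $D$ makes it valid. □

For $g=1,\dots,4$, let $G_g=(V_g,E_g)$ be a graph, and let $\mathcal U_g$ be a family of nonempty subsets of $V_g$, called *patterns*. Let $S_g$ consist of $V_g$ and one further element, a *selector*, for each pattern. We write $z_U$ for the bit of the selector of $U$.

Consider a tuple $\mathbf U=(U_1,\dots,U_4)$ with $U_g\in\mathcal U_g$. A *state* of $\mathbf U$ is a vector $z$ whose support in each $S_g$ consists of the selector of $U_g$ and a union of connected components of $G_g[U_g]$. Let $p_{\mathbf U}\in P$ be the average of $w(z)$ over all states of $\mathbf U$.

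For a tensor $C:V_1\times\dots\times V_4\to\mathbb R$, define its *residual* at $\mathbf U$ by

$$C_{\mathbf U}(K_1,\dots,K_4)=\sum_{v_1\in K_1,\dots,v_4\in K_4}C(v_1,\dots,v_4),$$

where $K_g$ runs through the components of $G_g[U_g]$. The *tensor of* an affine function $F$ consists of its coefficients at $y_{v_1v_2v_3v_4}$ with $v_g\in V_g$.

**Lemma 2.** *Every real tensor $C^*$ is the tensor of a valid $F^*$ such that $F^*(p_{\mathbf U})=0$ whenever $C^*_{\mathbf U}=0$.*

*Proof.* With $L=2|E_g|+1$, put

$$f_g(z)=L\Big(\sum_{U\in\mathcal U_g}z_U-1\Big)^2+\sum_{U\in\mathcal U_g}z_U\Big(\sum_{v\in U}\deg_{G_g[U]}(v)\,z_v+L\sum_{v\in V_g\setminus U}z_v\Big)-2\sum_{vv'\in E_g}z_vz_{v'} .$$

This is positive unless exactly one pattern $U$ is selected and $z$ vanishes on $V_g\setminus U$. In that case, it counts the edges of $G_g[U]$ cut by $z$. Therefore

$$f_0(z)=\sum_{g=1}^4f_g(z)+\sum_{\mathbf U:\ C^*_{\mathbf U}\ne0}z_{U_1}z_{U_2}z_{U_3}z_{U_4}$$

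takes nonnegative integer values. Its zeros are exactly the states of tuples with $C^*_{\mathbf U}=0$.

The polynomial $\sum C^*(v_1,\dots,v_4)z_{v_1}\cdots z_{v_4}$ vanishes at these states as well. Add $\|C^*\|_1f_0$ to it and apply Lemma 1. □

Conversely, a valid inequality with small slack at $p_{\mathbf U}$ has a small residual. For a four-index tensor $Z$ and sign vectors $\omega^1,\omega^4$, let $Z[\omega^1,\omega^4]$ be the matrix obtained by contracting the first index with $\omega^1$ and the last with $\omega^4$. Define

$$\|Z\|_*=\mathbb E\,\big\|Z[\omega^1,\omega^4]\big\|_{\mathrm{tr}},$$

where the signs are independent and uniform, and $\|\cdot\|_{\mathrm{tr}}$ is the sum of the singular values. The spectral norm is denoted by $\|\cdot\|$.

**Lemma 3.** *Let $F$ be valid with tensor $C$. For every $\mathbf U$, each entry of $C_{\mathbf U}$ has absolute value at most $16F(p_{\mathbf U})$, and $\|C_{\mathbf U}\|_*\le32F(p_{\mathbf U})$.*

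*Proof.* Describe a state by one sign $\omega_K$ per component, so that $z_v=(1+\omega_K)/2$ for $v\in K$. Let $\omega^g$ collect the signs belonging to $G_g[U_g]$. Then $\phi(\omega)=F(w(z))$ is nonnegative and has mean $F(p_{\mathbf U})$. We write it as a multilinear polynomial.

By (3), each $x$-coordinate is a combination of the constant $1$, single signs, and products $\omega_{K_1}\omega_{K_2}$ or $\omega_{K_3}\omega_{K_4}$. Multiplying two such expressions shows the following.

- The coefficient of $\omega_{K_1}\omega_{K_2}\omega_{K_3}\omega_{K_4}$ in $\phi$ is $C_{\mathbf U}(K_1,\dots,K_4)/16$.
- For fixed $\omega^1,\omega^4$, the polynomial $\phi$ has degree at most two in $(\omega^2,\omega^3)$.
- The matrix $Y(\omega^1,\omega^4)$ of the coefficients of $\omega_{K_2}\omega_{K_3}$ is affine in each of its two arguments.

No Fourier coefficient of a nonnegative function exceeds its mean in absolute value. This proves the first claim.

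For the second claim, we use Krivine's device [9]. Fix $\omega^1,\omega^4$, and let $\phi_0$ be the constant term of the remaining quadratic polynomial. Choose a matrix $O$ with $\|O\|\le1$ and $\langle Y,O\rangle=-\|Y\|_{\mathrm{tr}}$. Let $\Sigma$ be the entrywise sine of $\pi O/4$. The spectral norm is submultiplicative under entrywise products, so $\|\Sigma\|\le\sinh(\pi/4)<1$.

Draw $(\omega^2,\omega^3)$ as the signs of a centered Gaussian vector with covariance

$$\begin{pmatrix}\mathrm{Id}&\Sigma\\ \Sigma^{\mathsf T}&\mathrm{Id}\end{pmatrix}.$$

These signs have mean zero and are uncorrelated within each block. Their correlations across the blocks are $\frac2\pi\arcsin\Sigma=O/2$, taken entrywise. Since $\phi\ge0$, we obtain $\phi_0\ge\frac12\|Y\|_{\mathrm{tr}}$. Averaging over $\omega^1,\omega^4$ gives $\mathbb E\|Y\|_{\mathrm{tr}}\le2F(p_{\mathbf U})$.

Finally,

$$\tfrac1{16}C_{\mathbf U}[\omega^1,\omega^4]=\tfrac14\sum_{a,a'\in\{\pm1\}}aa'\,Y(a\omega^1,a'\omega^4),$$

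and the triangle inequality completes the proof. □

Few integer tensors are small in this norm. The following estimate is proved in Sect. A.

**Lemma 4.** *For each $\eta>0$ there is $\delta>0$ such that, for every $s$, at most $2^{\eta s^4}$ tensors $Z\in\mathbb Z^{s\times s\times s\times s}$ satisfy $\|Z\|_*\le\delta s^{5/2}$.*

Padding with zeros extends the bound to tensors whose sides are at most $s$.

## 4 A Boundary Point with Large Slacks

We now choose patterns whose residuals express a linear system. Part of the system encodes a long bit string in the ternary digits of a ratio of two coefficients. The other part restricts the residues of certain coefficients modulo a power of two. We will see that a suitable integral inequality with small slack would compress the string.

Throughout, $n$ is sufficiently large, and all implied constants are absolute. Let $m=\lceil\log_2n\rceil$, and let $k\le n$ be a multiple of $m$ to be fixed below. The set $W$ of *symbols* consists of

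$$u,\quad o_0,\ o_1,\quad a_0,\dots,a_k,\quad d_{r,i}\quad(r\in\{m,2m,\dots,k\},\ 1\le i\le15m).$$

Write $d_{r,0}=a_r$. We use two kinds of linear forms on $\mathbb R^W$:

- the *halving forms* $d_{r,i-1}-2d_{r,i}$;
- the *optional forms* $a_r-3a_{r-1}$ and $a_r-3a_{r-1}+2u$ for $r\in[k]$, and $o_i-a_0$ and $o_i-a_k$ for $i\in\{0,1\}$.

There are $O(k)$ symbols and forms. Each form is a sum of at most six terms $\pm\alpha$ with $\alpha\in W$.

**The graph $G_1$.** If a symbol $\alpha$ occurs in $t$ terms altogether, take a path $\alpha^0,\alpha^1,\dots,\alpha^{2t-1}$. The vertex $\alpha^i$ represents $(-1)^i\alpha$. Assign to each term of each form a vertex representing it, using no vertex twice. For each form $\ell$, make the set $K_\ell$ of its assigned vertices a clique. The resulting graph has $O(k)$ vertices and maximum degree at most seven.

Call the path edges $\{\alpha^i,\alpha^{i+1}\}$ and the sets $K_\ell$ of halving forms *rigid*. Greedy coloring splits the rigid sets into $O(1)$ classes such that distinct sets in one class are disjoint and nonadjacent. The union of a class is a *large* pattern, and its components are the members of the class. The family $\mathcal U_1$ consists of these large patterns, the singletons $\{\alpha^0\}$, and the sets $K_\ell$ of optional forms.

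**The graphs $G_2,G_3,G_4$.** Each is a path on $\{0,\dots,k-1\}$. Its patterns are the singletons, the edges, and two *large* patterns formed by the even and by the odd vertices.

Including selectors and markers, the construction uses at most $\kappa k$ elements for an absolute constant $\kappa$. Let $k$ be the largest multiple of $m$ with $\kappa k\le n$. Then $k=\Theta(n)$.

Let $J=\{0,\dots,k-1\}^3$ be the grid, and write $|\mathbf j|$ for the coordinate sum of $\mathbf j\in J$. An *array* $X$ assigns a vector $X_{\mathbf j}\in\mathbb R^W$ to each $\mathbf j\in J$. The array of an affine function with tensor $C$ is

$$X_{\mathbf j}(\alpha)=(-1)^{|\mathbf j|}C(\alpha^0,\mathbf j).$$

A *test* is one of the following linear functions of an array:

- an entry $X_{\mathbf j}(\alpha)$;
- a value $\ell(X_{\mathbf j})$ of an optional form;
- a difference $X_{\mathbf j}(\alpha)-X_{\mathbf j'}(\alpha)$ for grid neighbors $\mathbf j,\mathbf j'$.

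The *signature* of $X$ is the list of the values $\ell(X_{\mathbf j})$ for all halving forms $\ell$ and all $\mathbf j\in J$.

**Lemma 5.** *There are a number $\sigma=\Theta(n^{5/2})$ and a set $\mathcal Y$ of at most $2^{k^4/4}$ signatures with the following property. For every real array $X^*$ with signature zero, there is a point $p\in P$ such that:*

*(a) some valid $F^*$ with array $X^*$ satisfies $F^*(p)=0$;*

*(b) if $F$ is valid and integral with $F(p)\le\sigma$, then its array $X$ has its signature in $\mathcal Y$, and every test vanishing at $X^*$ has absolute value at most $k^8$ at $X$.*

*Proof.* Put $C^*(\alpha^i,\mathbf j)=(-1)^{i+|\mathbf j|}X^*_{\mathbf j}(\alpha)$, and call $\mathbf U$ *null* if $C^*_{\mathbf U}=0$. Call $\mathbf U$ *large* if its four patterns are large. There are $O(k^4)$ tuples in total and $O(1)$ large ones. Every large tuple is null, since signs alternate along the paths and the halving forms vanish on $X^*$.

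Let $p$ be the midpoint of two points: the average of $p_{\mathbf U}$ over the null tuples, and its average over the large tuples. Lemma 2 gives (a).

Set $\sigma=\delta_0k^{5/2}$ for a small constant $\delta_0\le1$. Let $F$ be as in (b), with tensor $C$. All values $F(p_{\mathbf U})$ are nonnegative. Hence they are $O(k^4\sigma)$ for null tuples and $O(\sigma)$ for large tuples.

By Lemma 3, all residual entries at null tuples are $O(k^{13/2})$. The residuals at the large tuples are $O(1)$ integer tensors with sides $O(k)$ and norm $\|\cdot\|_*=O(\delta_0k^{5/2})$. For sufficiently small $\delta_0$, Lemma 4 leaves at most $2^{k^4/4}$ joint possibilities for them. This set of possibilities does not depend on $X^*$.

The entries of the residuals at large tuples are the numbers $C(K,\mathbf j)=\sum_{v\in K}C(v,\mathbf j)$ for all rigid $K$ and all $\mathbf j\in J$. Telescoping along the paths gives, for every form $\ell$,

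$$(-1)^{|\mathbf j|}\ell(X_{\mathbf j})=C(K_\ell,\mathbf j)+\big(\text{a fixed signed sum of }O(k)\text{ values }C(K,\mathbf j)\text{ with }K\text{ rigid}\big). \tag{4}$$

For halving forms, $K_\ell$ is itself rigid. The residuals at the large tuples therefore determine the signature, and this defines $\mathcal Y$.

Now consider a test that vanishes at $X^*$. For an entry test, the four corresponding singletons form a null tuple. For a difference test, three singletons and an edge form a null tuple. In both cases, the value of the test at $X$ is the residual at that tuple, up to sign. For a test $\ell(X_{\mathbf j})$, the set $K_\ell$ and three singletons form a null tuple, and (4) applies. In all cases, the value is $O(k^{15/2})$, which is at most $k^8$ for large $n$. □

Let $y^*$ be the $I_4$-variable indexed by $u^0\in V_1$ and the vertices $0$ of $V_2,V_3,V_4$. Write $\lambda(F)$ for the coefficient of $y^*$ in $F$. Thus $\lambda(F)=X_{\mathbf 0}(u)$ if $X$ is the array of $F$. Put $T=k^4$ and $\Lambda=2^{\lfloor T/16\rfloor}$.

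**Theorem 1.** *For all sufficiently large $n$, there is a point $p\in P$ such that:*

*(a) some valid $F^*$ has $F^*(p)=0$ and $\lambda(F^*)=1$;*

*(b) every valid integral $F$ with $\Lambda\le\lambda(F)\le\Lambda^4$ has $F(p)>\sigma$.*

*Proof.* **Encoding a string.** For $\beta\in\{0,1\}^T$ and $0\le t\le T$, put

$$\theta_t=\sum_{i=1}^{T-t}2\beta_{t+i}3^{-i}.$$

Then $0\le\theta_t<1$, $\theta_T=0$, and $\theta_t-3\theta_{t-1}+2\beta_t=0$.

Fix a Hamiltonian path $\mathbf j_1=\mathbf 0,\mathbf j_2,\dots,\mathbf j_{k^3}$ of the grid. Define $X^*_{\mathbf j_s}$ by

$$u=1,\qquad a_r=\theta_{(s-1)k+r},\qquad d_{r,i}=2^{-i}a_r,\qquad o_{(s-1)\bmod2}=a_0,\qquad o_{s\bmod2}=a_k .$$

This array has signature zero. Lemma 5 provides a point $p_\beta$ satisfying (a). Suppose that (b) fails for every $\beta$, and choose a violating function $F_\beta$ for each.

**Approximation.** Let $X$ be the integer array of $F_\beta$, and let $\lambda=\lambda(F_\beta)$. Put $A_0=X_{\mathbf j_1}(a_0)$ and $A_{(s-1)k+r}=X_{\mathbf j_s}(a_r)$ for $r\in[k]$.

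The difference tests for $u$ give $|X_{\mathbf j}(u)-\lambda|\le k^{11}$ for all $\mathbf j$. Three tests involving $o_{s\bmod2}$ give $|X_{\mathbf j_{s+1}}(a_0)-X_{\mathbf j_s}(a_k)|\le3k^8$. Together with the test for the optional form selected by $\beta_t$, these imply

$$|A_t-3A_{t-1}+2\beta_t\lambda|\le10k^8+2k^{11}\le k^{12}\qquad(1\le t\le T).$$

An entry test gives $|A_T|\le k^8$. The errors $E_t=A_t-\lambda\theta_t$ satisfy $|E_{t-1}|\le(|E_t|+k^{12})/3$. Downward induction yields

$$|A_t-\lambda\theta_t|\le k^{12}\qquad(0\le t\le T). \tag{5}$$

Moreover,

$$a_r-2^{15m}d_{r,15m}=\sum_{i=1}^{15m}2^{i-1}(d_{r,i-1}-2d_{r,i}).$$

Hence the signature of $X$ determines $A_t$ modulo $2^{15m}$ whenever $t$ is a positive multiple of $m$.

**Decoding.** We claim that $\lambda$, $A_0$ and the signature determine $\beta$. Let $\beta,\beta'$ give the same three data. Suppose that $A_t=A'_t$ for some multiple $t<T$ of $m$, as is the case for $t=0$. By (5),

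$$|\theta_t-\theta'_t|\le2k^{12}/\lambda<3^{-m}.$$

If the strings first differed after position $t$ at position $t+i$, then $|\theta_t-\theta'_t|\ge3^{-i}$. So they agree at positions $t+1,\dots,t+m$, and $\theta_{t+m}-\theta'_{t+m}=3^m(\theta_t-\theta'_t)$. Using (5) again and $k\le2^m$, we obtain

$$|A_{t+m}-A'_{t+m}|\le2k^{12}(3^m+1)<2^{15m}.$$

These two integers are congruent modulo $2^{15m}$, so they are equal. Induction gives $\beta=\beta'$.

**Counting.** There are at most $\Lambda^4$ values of $\lambda$ and, by (5), at most $2\Lambda^4$ values of $A_0$. The signature lies in $\mathcal Y$. Thus

$$2^T\le2\Lambda^8\,2^{T/4}\le2^{3T/4+1},$$

a contradiction. □

## 5 The Chvátal Rank

We first apply the iteration of Rothvoß and Sanità [12] to the point from Theorem 1.

**Theorem 2.** *There is a constant $\gamma>0$ such that, for all sufficiently large $n$, the polytope $P^n_{\mathrm{QLO}}$ has a facet with the following properties.*

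*(a) Every integral inequality inducing the facet has a variable coefficient of absolute value greater than $2^{\gamma n^4}$.*

*(b) Let $R$ arise from $R_0$ by adding any valid integral inequalities whose variable coefficients have absolute value at most $2^{\gamma n^4}$, and possibly the semidefinite constraint. Then no inequality inducing the facet holds on all of $R^{(t)}$ for $t\le\gamma n^{13/2}$.*

*Proof.* Choose $\gamma$ such that $2^{\gamma n^4}\le\Lambda$ and $\gamma n^{13/2}\le\sigma\ln\Lambda$ for large $n$. Let $p$ be as in Theorem 1, let $e$ be the unit vector of $y^*$, and put $p(\varepsilon)=p-\varepsilon e$. Then

$$F(p(\varepsilon))=F(p)-\varepsilon\lambda(F).$$

Set $\varepsilon_0=1/(2\Lambda^2)$. If $F$ is valid and integral with $1\le\lambda(F)\le\Lambda$, then Theorem 1(b), applied to $\Lambda F$, gives

$$F(p)>\sigma/\Lambda\ge\varepsilon_0\lambda(F). \tag{6}$$

Consequently, every valid integral $F$ with $\lambda(F)\le\Lambda$ is nonnegative at $p(\varepsilon)$ for $0\le\varepsilon\le\varepsilon_0$.

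**The facet.** By Theorem 1(a), $p(\varepsilon)\notin P$ for every $\varepsilon>0$. These points lie in the affine hull of $P$, because $y^*$ does not occur in (1). Hence there is a facet whose inducing functions $F$ satisfy $F(p)=0$ and $\lambda(F)>0$. If such an $F$ is integral, then (6) and Theorem 1(b) force $\lambda(F)>\Lambda^4$. This proves (a). For (b), it suffices to find a point $p(\varepsilon)$ with $\varepsilon>0$ in $R^{(t)}$.

**The initial point.** We claim that $p(\varepsilon_0)\in R$. The linear constraints hold by the consequence of (6).

For the semidefinite constraint, consider the valid functions $F_\xi=\xi^{\mathsf T}M(x,y)\xi$. If $y^*$ represents the product $x_ax_b$ with $a,b\in I_2$, then $\lambda(F_\xi)=2\xi_a\xi_b$. Suppose that $F_\xi(p(\varepsilon_0))<0$. Then $\xi_a\xi_b>0$. By scaling and symmetry, we may assume $\xi_a=\Lambda\ge\xi_b>0$, so that $F_\xi(p)<2\varepsilon_0\Lambda^2=1$.

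The matrix $M(p)$ is positive semidefinite with diagonal entries at most one. Rounding $\xi_b$ up therefore increases the seminorm $F_\xi(p)^{1/2}$ by at most one. Next, round the other coordinates to adjacent integers, independently and without bias. This increases the expectation of $F_\xi(p)$ by at most $(|I_2|+1)/4$.

We obtain an integer vector $\xi'$ with $F_{\xi'}(p)=O(n^2)<\sigma$ and $2\Lambda\le\lambda(F_{\xi'})\le2\Lambda^2$. This contradicts Theorem 1(b) and proves the claim.

**One round.** Put $\varepsilon_t=\varepsilon_0(1+1/\sigma)^{-t}$. For $t\le\sigma\ln\Lambda$, we have

$$\varepsilon_t\ge\varepsilon_0/\Lambda\ge(\sigma+1)/\Lambda^4.$$

Suppose that $p(\varepsilon_t)\in R^{(t)}$ for such a $t$. By convexity, $p(\varepsilon_{t+1})\in R^{(t)}$. Let $F$ be integral with $F>-1$ on $R^{(t)}$. Then $F$ is valid, since the vertices of $P$ are integer points of $R^{(t)}$. Write $\lambda=\lambda(F)$ and distinguish three cases.

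- If $\lambda\le\Lambda$, then $F(p(\varepsilon_{t+1}))\ge0$ by the consequence of (6).
- If $\lambda\varepsilon_t\ge\sigma+1$, then $F(p(\varepsilon_{t+1}))=F(p(\varepsilon_t))+\lambda\varepsilon_t/(\sigma+1)>0$.
- Otherwise, $\Lambda<\lambda<\Lambda^4$ and $\lambda\varepsilon_{t+1}<\sigma$. Theorem 1(b) gives $F(p(\varepsilon_{t+1}))>0$.

Thus $p(\varepsilon_{t+1})\in R^{(t+1)}$, and (b) follows by induction. □

**Corollary 3.** *There is a constant $\gamma'>0$ with the following property. Let $s\le\gamma'n/(\log n)^{1/4}$. Add to $R_0$ the semidefinite constraint and, on every set of $s$ elements, a complete description of $P^s_{\mathrm{QLO}}$. The resulting relaxation has Chvátal rank $\Omega(n^{13/2})$.*

*Proof.* By (F2), $P^s_{\mathrm{QLO}}$ has a description with coefficients $2^{O(s^4\log s)}$. These are at most $2^{\gamma n^4}$ if $\gamma'$ is small enough, so Theorem 2 applies. □

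The case $s=6$ already includes all triangle inequalities and all further facets listed in [5, 11].

We turn to the upper bound. The next lemma is a form of the gap reduction argument in [4, 6]. Its cost depends on the number of $x$-variables rather than on $N$.

**Lemma 6.** *Let $R$ be a rational polytope with $P\subseteq R\subseteq R_0$. Let $F$ be valid and integral, with $F\ge-\Delta$ on $R$ for an integer $\Delta\ge0$. Then $F\ge0$ on $R^{(t)}$ for $t=2(\Delta+|I_2|)$.*

*Proof.* Number the $x$-variables. A face of *level* $j$ is obtained from $R$ by fixing all but the first $j$ of them to binary values. We show that, for each face $Q$ of level $j$ and each integer $0\le i\le\Delta$,

$$F\ge i-\Delta\quad\text{on }Q^{(2i+2j)}.$$

This is the assumption if $i=0$. If $j=0$, then $Q$ is empty or a vertex of $P$.

Let $i,j\ge1$, and put $B=Q^{(2i+2j-2)}$. By induction, $F\ge i-1-\Delta$ on $B$. By induction and (F1), $F\ge i-\Delta$ on the two faces of $B$ where the $j$-th variable is $0$ or $1$.

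On the face $B_0=\{w\in B:F(w)=i-1-\Delta\}$, that variable therefore lies strictly between $0$ and $1$. Hence $B_0'=\emptyset$, and (F1) gives $F>i-1-\Delta$ on $B'$. One more round yields $F\ge i-\Delta$. Taking $i=\Delta$ and $j=|I_2|$ proves the lemma. □

The second ingredient is the following discrepancy bound, proved in Sect. B.

**Lemma 7.** *For every set of coordinates, there is a vector $\zeta\in\{0,\pm1\}^N$ with exactly this support such that $\max_{w\in P}|\zeta^{\mathsf T}w|=O(n^{5/2})$, with an absolute implied constant.*

**Theorem 4.** *Every compact convex set $R$ with $P\subseteq R\subseteq R_0$ has Chvátal rank $O(n^{13/2}\log n)$.*

*Proof.* The closure is monotone under inclusion, so it suffices to treat $R_0$. For $c\in\mathbb Z^N$, write $h(c)=\max_{w\in P}c^{\mathsf T}w$. Call $c$ *settled* at time $t$ if $c^{\mathsf T}w\le h(c)$ on $R_0^{(t)}$. By Lemma 6 with $\Delta=N$, all vectors in $\{0,\pm1\}^N$ are settled at time $O(n^4)$.

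Suppose that all integer vectors of maximum norm at most $2^i$ are settled at time $t$, where $i\ge0$. Let $\|c\|_\infty\le2^{i+1}$. Apply Lemma 7 to the odd coordinates of $c$, and write $c=2c'+\zeta$. Then $c'$ is an integer vector with $\|c'\|_\infty\le2^i$. On $R_0^{(t)}$ we have

$$c^{\mathsf T}w\le2h(c')+h(\zeta)\le h(c)+h(-\zeta)+h(\zeta)=h(c)+O(n^{5/2}).$$

By Lemma 6, $c$ is settled after $O(n^{5/2})$ further rounds.

By (F2), $O(N\log N)=O(n^4\log n)$ such doublings settle a complete description of $P$. □

## 6 Conclusion

With all product variables present and treated as integer, the standard relaxation of the QLOP has Chvátal rank between $\Omega(n^{13/2})$ and $O(n^{13/2}\log n)$. The triangle facets, the betweenness variables, complete descriptions for small numbers of elements, and the semidefinite constraint all leave these bounds unchanged. For large $n$, any complete integral description of $P^n_{\mathrm{QLO}}$ in its natural variables contains a coefficient with $\Omega(n^4)$ bits. In contrast, sequential convexification [1] reaches the polytope in $\binom n2$ steps, one for each ordering variable.

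The facet in Theorem 2 is obtained by counting, and the bounds are asymptotic. They do not speak against the practical value of the known cuts. It remains open to close the logarithmic gap and to exhibit an explicit facet of comparable rank.

## A Counting Integer Tensors of Small Norm

*Proof of Lemma 4.* We use two standard facts from [14, Sects. 7.3 and 7.4].

1. An $s\times s$ matrix with independent standard Gaussian entries has spectral norm above $2\sqrt s+t$ with probability at most $2e^{-ct^2}$, for an absolute $c>0$.
2. (Sudakov's inequality.) If the points of a finite set $\mathcal A$ have pairwise Euclidean distances at least $r$, and $\Gamma$ is a standard Gaussian vector, then $r\sqrt{\ln|\mathcal A|}=O(\mathbb E\max_{Z\in\mathcal A}\langle\Gamma,Z\rangle)$.

Let $\mathcal Z$ be the set to be counted. It is finite because $\|\cdot\|_*$ is a norm. Let $\Gamma$ be a standard Gaussian tensor. For fixed signs, $\Gamma[\omega^1,\omega^4]/s$ is a standard Gaussian matrix. A union bound over the $4^s$ choices of signs gives

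$$\mathbb E\max_{\omega^1,\omega^4}\|\Gamma[\omega^1,\omega^4]\|=O(s^{3/2}).$$

Orthogonality of the signs implies

$$\langle\Gamma,Z\rangle=\mathbb E_\omega\big\langle\Gamma[\omega^1,\omega^4],Z[\omega^1,\omega^4]\big\rangle\le\|Z\|_*\max_{\omega^1,\omega^4}\|\Gamma[\omega^1,\omega^4]\|.$$

Hence $\mathbb E\max_{Z\in\mathcal Z}\langle\Gamma,Z\rangle=O(\delta s^4)$.

Take a maximal subset $\mathcal A\subseteq\mathcal Z$ with pairwise distances at least $r=\sqrt\delta\,s^2$. Sudakov's inequality gives $\ln|\mathcal A|=O(\delta s^4)$. The balls of radius $r$ around $\mathcal A$ cover $\mathcal Z$. For any $\tau>0$, the number of integer points in each ball is at most

$$e^{\tau r^2}\Big(\sum_{i\in\mathbb Z}e^{-\tau i^2}\Big)^{s^4}.$$

With $\tau=\delta^{-1/2}$, we obtain

$$s^{-4}\ln|\mathcal Z|\le O(\delta)+\sqrt\delta+\ln\sum_{i\in\mathbb Z}e^{-i^2/\sqrt\delta}.$$

The right-hand side does not depend on $s$ and tends to zero with $\delta$. □

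## B A Discrepancy Bound for Orderings

*Proof of Lemma 7.* Choose the nonzero entries of $\zeta$ as independent uniform signs. Let $w$ be the vertex of a permutation $\pi$.

For $0\le a\le\lceil\log_2n\rceil$, put element $i$ into bucket $\lceil2^a\pi(i)/n\rceil$ of level $a$. These partitions refine one another as $a$ grows. Obtain $w^a$ from $w$ by setting to zero every coordinate one of whose index pairs lies inside a bucket of level $a$. Then $w^0=0$, and the last vector is $w$.

The difference $w^a-w^{a-1}$ is a 0/1 vector determined by the buckets of level $a$. It therefore has at most $2^{an}$ possible values. At most $n^22^{-a}$ pairs share a bucket of level $a-1$, and each pair occurs in at most $n^2$ coordinates. So the difference has at most $n^42^{-a}$ nonzero entries.

For $L$ vectors $v$ of Euclidean norm at most $r$, the expected maximum of $|\zeta^{\mathsf T}v|$ is at most $r\sqrt{2\ln(2L)}$. Summing over the levels gives

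$$\mathbb E\max_{w\in P}|\zeta^{\mathsf T}w|\le\sum_{a\ge1}n^22^{-a/2}\sqrt{2(an+1)\ln2}=O(n^{5/2}).$$

Some choice of signs attains this bound. □

## References

[1] E. Balas, S. Ceria, and G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Mathematical Programming*, 58:295–324, 1993.

[2] E. Boros, Y. Crama, and P. L. Hammer. Chvátal cuts and odd cycle inequalities in quadratic 0–1 optimization. *SIAM Journal on Discrete Mathematics*, 5(2):163–177, 1992.

[3] C. Buchheim, A. Wiegele, and L. Zheng. Exact algorithms for the quadratic linear ordering problem. *INFORMS Journal on Computing*, 22(1):168–177, 2010.

[4] V. Chvátal, W. Cook, and M. Hartmann. On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications*, 114/115:455–499, 1989.

[5] A. N. DeVries. *Tight Representations of Specially-Structured 0-1 Linear, Quadratic, and Polynomial Programs*. PhD thesis, Clemson University, 2018.

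[6] F. Eisenbrand and A. S. Schulz. Bounds on the Chvátal rank of polytopes in the 0/1-cube. *Combinatorica*, 23(2):245–261, 2003.

[7] E. Gaar, D. Puges, and A. Wiegele. Strong SDP based bounds on the cutwidth of a graph. *Computers & Operations Research*, 161, 2024.

[8] P. Hungerländer and F. Rendl. Semidefinite relaxations of ordering problems. *Mathematical Programming*, 140:77–97, 2013.

[9] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31:16–30, 1979.

[10] A. N. Maksimenko. Boolean quadric polytopes are faces of linear ordering polytopes. *Siberian Electronic Mathematical Reports*, 14:640–646, 2017.

[11] S. Mallach. Advances in polyhedral relaxations of the quadratic linear ordering problem. Preprint, September 2024.

[12] T. Rothvoß and L. Sanità. 0/1 polytopes with quadratic Chvátal rank. *Operations Research*, 65(1):212–220, 2017.

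[13] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
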